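\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}

\title{Rank-Level Watermark Detection for Tabular Data:\\ A Sharp Threshold at $\sqrt{3n}$ Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The STAMP watermark of Cui and Bi attaches a key to each row of a table and reads it through a stored distribution function. This reading fails when a user takes a subset of the rows and recodes each column by an unknown increasing map, because only the ranks within the subset remain. We determine how many rows are then needed. For a table with $n$ rows and two columns, and for key scales between $n^{1/4}$ and $n^{1/2}$, the threshold is $\sqrt{3n}$. Above it, we construct a detector whose two error rates vanish. Below it, every detector with a vanishing false positive rate has a vanishing true positive rate. The constant is the same for all smooth positive copulas, and it comes from the fractional moments of the stochastic heat equation. For independent columns, we also show that no distribution-preserving watermark can be reliably detected below $\sqrt{2n}$ rows.
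\end{abstract}

\section{Introduction}

A shared table is seldom reused as it was released. Recipients select some rows, change units, take logarithms, or normalize each column to a reference distribution. Increasing recodings of this kind retain the dependence between columns, and they leave rank-based and tree-based analyses essentially unchanged. An owner would therefore like to recognize the data after such processing.

Tabular watermarks are usually detected from the values in the table \cite{he,zheng,zhao}. Cui and Bi \cite{cui} proposed STAMP, which builds on the transformation of Bi and Shen \cite{bi} and adds a key to each cell on the quantile scale. Its detector works row by row and is designed for subsets as small as one observation. Since the key is inserted on the quantile scale, STAMP is a natural candidate for surviving recoding. A detector can replace the lost quantile of each cell by its rank in the subset.

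However, three difficulties arise. First, one column of ranks carries no information, so the evidence lies entirely in how the columns are paired. Second, a rank among $m$ rows locates a quantile only to within $m^{-1/2}$. With two columns, each row is then compatible with about $n/m$ of the $n$ keys. Third, the errors of different ranks are strongly dependent, so the rows cannot be examined separately.

The closest statistical work concerns broken samples \cite{bai}. Jiao, Wu and Xu \cite{jiao} characterized when dependence between two shuffled samples of proportional sizes can be detected. Their model has observed values and independent pairs, so it does not cover ranks. In combinatorics, the ranks of a subset form a pattern of a permutation. That literature mainly asks whether a pattern occurs in a random permutation \cite{hekwan,adt}, or counts monotone patterns \cite{pinsky}. Detection depends on how unevenly all the patterns occur, and to our knowledge no threshold for it has been identified.

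This article shows that the threshold for two columns is $m=\sqrt{3n}$. The rank errors form two Brownian bridges, and the keys give a noisy image of the product of their graphs. Each bridge thus becomes a path hidden in noise, as in \cite{maze,kim}, whose visibility depends on how well the other bridge is known. We analyze this feedback using the moment formula of Das and Tsai \cite{das}. The second moment method stops at $\sqrt{2n}$. To reach $\sqrt{3n}$, we bound a moment of order slightly above one by a maximum principle.

Several ideas in the proofs come from mean-field models. Hamilton--Jacobi equations and convexity in the signal strengths are used in \cite{mourrat,cmx}, and fractional moments of partition functions in \cite{talagrand}. Contiguity beyond the second moment threshold was obtained by another method for spiked matrices in \cite{ekj}.

Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:method} constructs the detector, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

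\section{Problem Setup and Background}\label{sec:setup}

\subsection{Problem Setup}

The table has $n$ i.i.d.\ rows from a known bivariate distribution $F$ with continuous marginals. After applying the marginal distribution functions, a row is a point $z=(x,y)\in[0,1]^2$ with copula density $c$. We assume throughout that $\log c\in C^2([0,1]^2)$.

We use STAMP insertion with the true $F$ \cite[Section 3.1]{cui}. The keys $e_1,\dots,e_n\in\mathbb R^2$ are i.i.d.\ with law $H=\mathrm{Laplace}(0,b)^{\otimes2}$. Let $G$ be the distribution function of the sum of independent $\mathrm{Uniform}(0,1)$ and $\mathrm{Laplace}(0,b)$ variables, and let $g=G'$. Put
\[
R(z)=\Big(x,\int_0^y c(x,v)\,dv\Big),\qquad \sigma_j(z)=G^{-1}(R_j(z)),\qquad g_j(z)=g(\sigma_j(z)).
\]
The original row $X_k$ is replaced by $\tilde X_k=\sigma^{-1}(R(X_k)+e_k)$. As $R(X_k)$ is uniform on the square, the released rows are again i.i.d.\ with density $c$. Given $\tilde X_k=z$, its key has density
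\[
\lambda_z(e)=\frac{\mathbf 1\{\sigma(z)-e\in[0,1]^2\}}{g_1(z)g_2(z)}
\]
with respect to $H$. We call $z$ and $e$ \emph{compatible} if $\lambda_z(e)>0$. Since $R$ is bi-Lipschitz and $g\le1/(2b)$, points compatible with a common key are within $O(1/b)$ of each other.

The detector holds $F$, $b$ and the keys, and it examines $m$ candidate rows:
\begin{itemize}
\item Under $H_0$, they are i.i.d.\ from $F$ and independent of the keys.
\item Under $H_1$, they are drawn uniformly without replacement from the released table.
\end{itemize}
In both cases, each column is recoded by an unknown strictly increasing map, which may depend on the subset.

Let $x_1<\dots<x_m$ and $y_1<\dots<y_m$ be the sorted columns before recoding. The rows are $z_i=(x_i,y_{\pi(i)})$ for a permutation $\pi$, the \emph{rank pattern}. Their normalized ranks are $w_i=(i/m,\pi(i)/m)$. Recoding preserves $\pi$, and recoding by ranks leaves nothing else. The problem is therefore to distinguish the laws $P_0$ and $P_1$ of $(\pi,e_1,\dots,e_n)$. We let $n\to\infty$ with
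\[
m^2/n\to t\in(0,\infty).
\]

\subsection{Background: The Stochastic Heat Equation}

Let $\cZ_h(s,x;s',y)$ be the fundamental solution of $\partial_s\cZ=\frac12\partial_x^2\cZ+\sqrt h\,\Xi\cZ$, where $\Xi$ is space-time white noise. It is defined by the chaos expansion of the Wick exponential of $\sqrt h\,\Xi$ along a Brownian path. Let $p_T$ be the heat kernel.

By \cite[Theorem 3.1]{akq}, $\cZ_h$ is continuous, strictly positive, stationary, and independent over disjoint time intervals, and it satisfies the Chapman--Kolmogorov equation. The ratio $\cZ_h(0,x;T,y)/p_T(y-x)$ has mean one, and its law depends only on $h^2T$. Write $\bar\cZ(h^2T)$ for a variable with this law. Das and Tsai \cite[Theorem 1.2(a)]{das} proved that
\begin{equation}\label{eq:DT}
\lim_{T\to\infty}\frac1T\log E\bar\cZ(T)^q=\frac{q^3-q}{24}\qquad\text{for every real }q>0.
\end{equation}

\section{Method}\label{sec:method}

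The detector first counts keys near the rank position of each candidate row. It then searches for two error paths along which these counts are in excess.

\subsection{Rank Statistics}

For each key, draw a fresh uniform point $U_k\in[0,1]^2$ and set $\hat X_k=\sigma^{-1}(U_k+e_k)$. These points are i.i.d.\ with density $c$, and $|\hat X_k-\tilde X_k|=O(1/b)$.

Let $\mathcal F$ be the space of continuous, compactly supported functions $f(w,\xi)$ on $(0,1)^2\times\mathbb R^2$ with $\int f(w,\xi)\,d\xi=0$ for every $w$. For $f\in\mathcal F$, define
\[
\phi_f(z)=\sum_{i=1}^m\frac{f(w_i,\sqrt m(z-w_i))}{c(w_i)},\qquad
V(f)=\frac1{\sqrt n}\sum_{k=1}^n\Big(\phi_f(\hat X_k)-\int\phi_f\,c\Big).
\]

\subsection{Detection Method}

The detector has three integer parameters $T,d,N$, and we put $S=NT$. Fix an orthonormal basis $f_1,f_2,\dots$ of $L^2((0,T)\times\mathbb R)$ whose members are continuous, compactly supported, and integrate to zero in the second variable. Such a basis exists because the integral can be cancelled by a wide bump of arbitrarily small norm. Let $A$ be a Brownian motion on $[0,T]$ with a uniform starting point in $[0,1]$, and set
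\[
\alpha(A)=\Big(\int_0^Tf_a(u,A(u))\,du\Big)_{a\le d}\in\mathbb R^d.
\]
For an array $Y=(Y_{kl})_{0\le k,l<N}$ of $d\times d$ matrices, let
\[
L(Y)=E\exp\sum_{k,l}\Big(\sqrt{t/S}\,\alpha_{1k}^\top Y_{kl}\,\alpha_{2l}-\frac t{2S}|\alpha_{1k}|^2|\alpha_{2l}|^2\Big),
\]
where the $\alpha_{jk}$ are independent copies of $\alpha(A)$. This is the likelihood ratio of the model
\begin{equation}\label{eq:gauss}
Y_{kl}=\sqrt{t/S}\,\alpha_{1k}\alpha_{2l}^\top+\text{standard Gaussian noise}
\end{equation}
against noise alone.

Let $\mathcal C$ be the set of integer arrays $\gamma=(\gamma_{jk})$, $j=1,2$, $0\le k<N$, with $\gamma_{j0}=0$ and $\sum_k|\gamma_{j,k+1}-\gamma_{jk}|\le NT$ for each $j$. Each array is a coarse guess of the two error paths.

\begin{algorithm}[H]
\caption{Rank-Level Detection Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Rank pattern $\pi$, keys, $F$, $b$, and parameters $t,T,d,N$
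\STATE Draw independent $\zeta_j\sim\mathrm N(0,1)$ and $U_{jk}\sim\mathrm{Uniform}(0,1)$
\FOR{$\gamma\in\mathcal C$}
\STATE $f_{jka}(u,\xi)=S^{3/4}f_a\big(Su-kT,\ \sqrt S(\xi+\zeta_ju)+U_{jk}-\gamma_{jk}\big)$
\STATE $(Y^\gamma_{kl})_{aa'}=V(f_{1ka}\otimes f_{2la'})$
\ENDFOR
\RETURN 1 (watermarked) if $\max_\gamma L(Y^\gamma)>(7(T+1))^{2N}$, and 0 otherwise
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}

We begin with the limit of the rank statistics.

\begin{lemma}\label{lem:limit}
Suppose $b/n^{1/4}\to\infty$, and let $\Xi$ be white noise on $(0,1)^2\times\mathbb R^2$. Jointly for finitely many $f\in\mathcal F$, $V(f)$ converges in law to $\Xi(f)$ under $H_0$, and to
\[
\Xi(f)+\sqrt t\int_0^1\!\!\int_0^1f\big(u,v,B_1(u),B_2(v)\big)\,du\,dv
\]
under $H_1$. The pair $(B_1,B_2)$ is independent of $\Xi$, and its law is absolutely continuous with respect to that of two independent Brownian bridges.
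\end{lemma}

The copula has cancelled from the signal strength. A dense region contains more candidate rows, but it also contains more unrelated keys. The next two theorems locate the threshold.

\begin{theorem}\label{thm:upper}
Suppose $t>3$ and $b/n^{1/4}\to\infty$. For every $\eps>0$, there are $T,d,N$, not depending on $n$, for which both error probabilities of Algorithm~\ref{alg} are below $\eps$ for all large $n$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose $t<3$ and $n^{1/4}\le b\le n^{1/2-\delta}$ for some fixed $\delta>0$. Then $P_1$ is contiguous to $P_0$. That is, if the false positive rate of a detector tends to zero, so does its true positive rate.
\end{theorem}

Letting $\eps$ decrease slowly in Theorem~\ref{thm:upper} makes both errors vanish. Thus $\sqrt{3n}$ is the sharp threshold throughout $n^{1/4}\ll b\le n^{1/2-\delta}$. Within this range, a stronger key does not improve even the leading constant.

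\begin{rem}[The Constant Three]\normalfont
The following heuristic guides both proofs. By \eqref{eq:DT} near $q=1$, observing one Brownian path in white noise at a large signal-to-noise ratio $h$ gives a Kullback--Leibler divergence of about $h^2/12$. A posterior draw then has intersection local time about $h/3$ with the true path. In Lemma~\ref{lem:limit}, local time $\ell$ for one path supplies a signal-to-noise ratio $t\ell$ for the other. The resulting map $\ell\mapsto t\ell/3$ expands exactly when $t>3$.
\end{rem}

We next ask whether another watermark could do much better.

\begin{theorem}\label{thm:any}
Suppose $c\equiv1$ and $t<2$. Then the conclusion of Theorem~\ref{thm:lower} holds for every watermark whose released rows are i.i.d.\ from $F$, even if the detector stores the original table, the released table and all keys.
\end{theorem}

Here the null sample is independent of everything stored. For independent columns, STAMP with Algorithm~\ref{alg} is therefore within a factor $\sqrt{3/2}$ of every such watermark. The results also have a purely combinatorial consequence.

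\begin{corollary}\label{cor}
Let $\Sigma$ be a uniform permutation of length $n$. If $t>3$, then with probability tending to one, some set of $o(m!)$ patterns accounts for a fraction $1-o(1)$ of the $\binom nm$ subsequences of $\Sigma$ of length $m$. If $t<2$, then any set of $o(m!)$ patterns, even one depending on $\Sigma$, accounts for a fraction tending to zero in probability.
\end{corollary}

For comparison, the counting bound $\binom nm=o(m!)$ requires $t\ge e^2$.

\section{Discussion}\label{sec:disc}

An increasing recoding does not remove the STAMP watermark, but it rules out reliable detection from a few observations. With two columns, $\sqrt{3n}$ rows are necessary and sufficient to first order.

The results have three limitations. First, they use the true $F$ in place of the refined empirical distribution function of \cite{cui}. Second, for the key scales considered, the released rows have the correct distribution but little correlation with the original rows. Third, Algorithm~\ref{alg} uses a bounded but very large number of statistics. It establishes the threshold, and we have not evaluated it numerically.

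Two questions remain open. For independent columns and a detector that stores the released table exactly, we only place the critical $t$ in $[2,3]$, and we expect that it equals $3$. The sharp threshold for three or more columns is also unknown to us.

\appendix
\section*{Appendix}
\section{Proofs}

Constants $C$ do not depend on $n$, which is taken sufficiently large. We write $(m)_k=m!/(m-k)!$.

\subsection*{Proof of Lemma \ref{lem:limit}}

By linearity it suffices to treat one $f$. Write $B(u,v)=(B_1(u),B_2(v))$. By the theorems of Donsker and Skorokhod, we may assume
\begin{equation}\label{eq:donsker}
\max_i|\sqrt m(z_i-w_i)-B(z_i)|\to0,
\end{equation}
where $B_1,B_2$ are jointly Gaussian bridges with $EB_1(u)B_2(v)=\int_0^u\int_0^v(c-1)$. On functions of mean zero, the kernel $c-1$ acts as $c-\min c$ does. Its singular values are thus at most $1-\min c$, and they are square summable. Kakutani's theorem in the singular bases gives the absolute continuity.

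The measure $m^{-1}\sum_{i\ne j}\delta_{(z_i,\sqrt m(z_j-z_i))}$ converges vaguely in probability to $c(w)^2\,dw\,d\zeta$. Indeed, for a compactly supported test function the mean converges and the variance is $O(1/m)$.

The condition $\int f\,d\xi=0$ gives $\int\phi_fc\to0$. Also,
\[
\int\phi_f^2c=\frac1m\sum_{i,j}\int\frac{f(w_i,\xi)f(w_j,\xi+\sqrt m(w_i-w_j))}{c(w_i)c(w_j)}\,c\Big(w_i+\frac\xi{\sqrt m}\Big)d\xi.
\]
The diagonal terms converge to $\|f\|_2^2$. By \eqref{eq:donsker} and the vague limit, the other terms converge to $\int c(w)(\int f\,d\xi)^2dw=0$. Moreover, $\|\phi_f\|_\infty=O(\sqrt m)=o(\sqrt n)$. Conditionally on the candidate rows, the central limit theorem applies to the unrelated keys and yields $\Xi(f)$.

Under $H_1$, let $\hat z_j$ be the point $\hat X_k$ generated from the key of row $z_j$. Then $\sqrt m\max_j|\hat z_j-z_j|\to0$. These keys contribute
\[
\frac m{\sqrt n}\cdot\frac1m\sum_{i,j}\frac{f(w_i,\sqrt m(\hat z_j-w_i))}{c(w_i)}+o(1).
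\]
The diagonal terms converge to $\sqrt t\int f(w,B(w))\,dw$. The others converge to $\sqrt t\iint c(w)f(w,B(w)+\zeta)\,d\zeta\,dw=0$. \hfill$\square$

\subsection*{A Gaussian Identity}

Let $\mu_0$ be a random finite measure whose total mass has mean one and finite variance. Let $X_h$ be an independent centered Gaussian field with bounded covariance $\Gamma_h=\Gamma_0+h\ell$, for $h$ in an interval. The kernel $\ell$ need not be positive definite. Put
\[
Z=\int e^{X_h(\omega)-\Gamma_h(\omega,\omega)/2}\mu_0(d\omega).
\]
Write $\av\cdot$ for the average over independent draws from the normalized integrand, and $\nu(\cdot)=E[Z^q\av\cdot]/EZ^q$. Set $\Phi=\log EZ^q/(q(q-1))$ for $1<q<2$, and $\Phi=EZ\log Z$ for $q=1$.

\begin{lemma}\label{lem:gauss}
We have $\Phi_h=\frac12\nu(\ell)$ and $\Phi_{hh}\ge\frac{q-1}4\mathrm{Var}_\nu(\ell)$.
\end{lemma}

\noindent\emph{Proof.} Let $\ell_{ab}=\ell(\omega^a,\omega^b)$. For a bounded function $\Psi$ of $k$ draws, Gaussian integration by parts gives
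\[
\partial_hE[Z^q\av\Psi]=E\Big[Z^q\Big\langle\Psi\Big(\sum_{a<b\le k}\ell_{ab}+(q-k)\sum_{a\le k}\ell_{a,k+1}+\binom{q-k}2\ell_{k+1,k+2}\Big)\Big\rangle\Big].
\]
The case $k=0$ gives the first claim, with $q=1$ as a limit. The case $k=2$ gives
\[
2\Phi_{hh}=\nu(\ell_{12}^2)+2(q-2)\nu(\ell_{12}\ell_{13})+\binom{q-2}2\nu(\ell_{12}\ell_{34})-\binom q2\nu(\ell_{12})^2.
\]
Insert the Hoeffding decomposition $\ell_{12}=\av\ell+u_1+u_2+v_{12}$ under $\av\cdot$. The right side becomes $\nu(v^2)+2(q-1)\nu(u^2)+\binom q2\mathrm{Var}_\nu\av\ell$. Compare this with $\mathrm{Var}_\nu(\ell)=\nu(v^2)+2\nu(u^2)+\mathrm{Var}_\nu\av\ell$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:upper}}

\noindent\textbf{Part 1: One Block.}
Fix $h>0$ and let $Z_T=\int_0^1\int_{\mathbb R}\cZ_h(0,x;T,y)\,dy\,dx$. We claim that
\begin{equation}\label{eq:free}
\limsup_{T\to\infty} T^{-1}\log EZ_T^q\le h^2(q^3-q)/24\qquad(q>0).
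\end{equation}
For $q\ge1$ this follows from Jensen's inequality and \eqref{eq:DT}. For $q<1$, let $Z_{T,j}$ be the part of the integral with $y\in[j,j+1]$. By Chapman--Kolmogorov,
\[
\cZ_h(-1,0;T+1,j)\ge\inf_{x\in[0,1]}\cZ_h(-1,0;0,x)\cdot Z_{T,j}\cdot\inf_{y\in[j,j+1]}\cZ_h(T,y;T+1,j).
\]
The factors are independent. The infima are positive, and their laws do not depend on $T$ or $j$. Hence
\[
EZ_T^q\le\sum_jEZ_{T,j}^q\le C\,E\bar\cZ(h^2(T+2))^q\sum_jp_{T+2}(j)^q,
\]
which proves \eqref{eq:free}.

The convex function $q\mapsto\log EZ_T^q$ vanishes at $q=1$, where its derivative is $EZ_T\log Z_T$. Applying \eqref{eq:free} on both sides of $1$ gives $T^{-1}EZ_T\log Z_T\to h^2/12$.

Let $\psi(h)$ be the Kullback--Leibler divergence of $\sqrt h\,\alpha(A)+\mathrm N(0,I_d)$ from $\mathrm N(0,I_d)$. By the chaos expansion, the corresponding likelihood ratio is $E[Z_T\mid\Xi(f_1),\dots,\Xi(f_d)]$. It converges to $Z_T$ in $L^2$ as $d\to\infty$. We can therefore choose $d=d(T)$ so that $\psi(h)/T\to h^2/12$ for all rational $h>0$. As $\psi$ is convex by Lemma~\ref{lem:gauss}, also $\psi'(1)/T\to1/6$.

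\medskip\noindent\textbf{Part 2: The Gaussian Model.}
Supplement \eqref{eq:gauss} by observations of every $\sqrt h\,\alpha_{jk}$ in independent standard noise. Let $D(t,h)$ be the divergence from noise alone. The covariance kernel is linear in $(t,h)$, so Lemma~\ref{lem:gauss} shows that $D$ is jointly convex. At $t=0$ the blocks are independent, and the same lemma gives
\[
D(0,h)=2N\psi(h),\qquad \partial_tD(0,h)=\frac{(2N\psi'(h))^2}{2S}.
\]
The tangent plane at $(0,1)$ now yields
\[
\frac{D(t,0)}N\ge2\psi(1)-2\psi'(1)+\frac{2t}T\psi'(1)^2=T\Big(\frac{t-3}{18}+o_T(1)\Big).
\]
Fix $T\ge9$ so that this exceeds $2\log(7(T+1))+1$.

Under \eqref{eq:gauss}, $\log L(Y)$ has mean $D(t,0)$. Since $\alpha$ is bounded, its squared gradient in the noise is $O(N)$, and replacing one true block changes it by $O(1)$. The Gaussian Poincar\'e and Efron--Stein inequalities bound its variance by $O(N)$. Thus $L(Y)>(7(T+1))^{2N}$ with probability tending to one as $N\to\infty$.

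\medskip\noindent\textbf{Part 3: The Detector.}
Fix $N$ and pass to the limit in Lemma~\ref{lem:limit}, conditionally on the $\zeta_j$ and $U_{jk}$. For each $\gamma$, the functions $f_{1ka}\otimes f_{2la'}$ are orthonormal. Under $H_0$, it follows that $EL(Y^\gamma)=1$. Since
\[
|\mathcal C|\le\Big(2^N\binom{NT+N}N\Big)^2\le(6(T+1))^{2N},
\]
the false positive rate is at most $(6/7)^{2N}$.

Under $H_1$, suppose first that the bridges are independent. Then $\tilde B_j(u)=\sqrt S(B_j(u/S)+\zeta_ju/S)$ are independent Brownian motions on $[0,S]$. Let $\gamma_{jk}=\lfloor\tilde B_j(kT)+U_{jk}\rfloor$. The paths $\tilde B_j(kT+\cdot)+U_{jk}-\gamma_{jk}$ are independent copies of $A$, so $Y^\gamma$ has the law \eqref{eq:gauss}. By the law of large numbers, $\gamma\in\mathcal C$ with probability tending to one. By Part 2, the conditional probability of a miss given $(B_1,B_2)$ tends to zero in probability as $N\to\infty$. Absolute continuity transfers this to the actual law of the bridges. \hfill$\square$

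\subsection*{Proof of Theorem \ref{thm:lower}}

Parts 1 and 2 reduce the theorem to a moment bound. Part 3 gives estimates for two independent configurations. Parts 4--6 prove the moment bound by interpolation.

\medskip\noindent\textbf{Part 1: The Rank Pattern.}
Relative to two independent vectors of uniform order statistics and a uniform permutation, $(x,y,\pi)$ has density $\kappa=\prod_ic(x_i,y_{\pi(i)})$. Let $\bar\kappa(\pi)$ be its average over $(x,y)$ under this reference law.

\begin{lemma}\label{lem:perm}
Let $\mathcal E$ be an event prescribing the values of $\pi$ on a set $I$ of size $k$.
\begin{enumerate}
\item[(i)] $P(\mathcal E)\le C^k/(m)_k$.
\item[(ii)] For each $\eps>0$ there is $\eps_0>0$ such that, for $k\le\eps_0m$, $i\notin I$ and all $l$,
\[
P(\pi(i)=l\mid\mathcal E)\le(1+\eps)c(i/m,l/m)/m.
\]
\item[(iii)] $\kappa/\bar\kappa$ is bounded in probability.
\end{enumerate}
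\end{lemma}

\noindent\emph{Proof.} Force the prescribed values by $k$ successive transpositions, and call the result $\pi^*$. This maps the uniform law to the uniform law on $\mathcal E$, and it changes $\kappa$ by a factor in $[C^{-k},C^k]$. We obtain (i), and also
\begin{equation}\label{eq:force}
P((x,y,\pi)\in\cdot\mid\mathcal E)\le C^{2k}P((x,y,\pi^*)\in\cdot).
\end{equation}

For (ii), assume that $l$ is not a prescribed value. Take a square of indices of side $\lfloor\theta m\rfloor$ containing $(i,l)$, with $\theta$ small. The Dvoretzky--Kiefer--Wolfowitz and Hoeffding inequalities give the following outside an exponentially small event:
\begin{itemize}
\item all $|x_j-j/m|$ and $|y_j-j/m|$ are at most $\theta^2$;
\item the square contains at most $(1+C\theta)c(i/m,l/m)\theta^2m$ points $(j,\pi(j))$.
\end{itemize}
By \eqref{eq:force}, the same holds given $\mathcal E$ if $\eps_0\le\theta^3$ is small enough. For $(i',l')$ in the square with neither coordinate prescribed, consider $\pi\mapsto(l\,l')\circ\pi\circ(i\,i')$. This bijection preserves $\mathcal E$ and sends $\{\pi(i)=l\}$ to $\{\pi(i')=l'\}$. Under the first condition above, it changes $\kappa$ by a factor $e^{O(\theta)}$. Averaging over $(i',l')$ proves (ii).

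For (iii), let $(x',y')$ be fresh reference order statistics and $z_i'=(x_i',y'_{\pi(i)})$. Taylor's formula gives
\[
\log\frac{\kappa(x',y',\pi)}{\kappa(x,y,\pi)}=\sum_i\nabla\log c(z_i)\cdot(z_i'-z_i)+O\Big(\sum_i|z_i'-z_i|^2\Big),
\]
and $E\sum_i|z_i'-z_i|^2=O(1)$. Given $x$ and $x'$, the variables $\partial_1\log c(z_i)$ are independent and bounded, with mean $\int\partial_1c(x_i,y)\,dy=0$. The second coordinate is symmetric. The display is therefore bounded in $L^1$. Jensen's inequality over $(x',y')$ gives $E\log^+(\kappa/\bar\kappa)=O(1)$. \hfill$\square$

\medskip\noindent\textbf{Part 2: Reduction to a Moment Bound.}
Let $n'=n-n^{2/3}$. Replace the unrelated keys by a Poisson process of intensity $n'H$. Adding fresh keys until there are $n$ in total recovers the original experiment, except with probability $o(1)$. It suffices to treat this Poisson experiment.

Divide $[0,1]$ into $\lceil m/\log^2m\rceil$ equal cells. The uniform quantile process can be coupled with a Brownian bridge at uniform distance $O_P(\log m/\sqrt m)$ \cite{cr}. Make this coupling, and then redraw the order statistics given their cell counts. Two independent copies give a configuration $\omega=(x,B_1,y,B_2)$. Let $\Omega$ be the event that
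\begin{itemize}
\item each cell contains at most $2\log^2m$ of the $x_i$, and $\|B_1\|_\infty\le\log m$;
\item $|\xi-u-B_1(u)/\sqrt m|\le3\log^2m/m$ whenever $\xi$ is in the cell of $x_i$ and $|u-i/m|\le1/m$;
\item the same conditions hold for $(y,B_2)$.
\end{itemize}
Its probability tends to one. Let $\mu$ be the law of $\omega$ given $\Omega$. Under $\mu$, conditionally on the counts and bridges, the points are still uniform within their cells.

Put $r=\log m/\sqrt m$. On $\Omega$, the square cell of $z_i$ is within $2r$ of $w_i$ in the maximum norm. Write $i\sim j$ if $|w_i-w_j|_\infty\le5r$. Since $1/b=o(r)$, rows $z_i$ and $z_j'$ from two configurations can be compatible with a common key only if $i\sim j$. With probability tending to one, every index has at most $\log^3m$ such neighbors. We call such a $\pi$ \emph{good}, and condition on this event unless stated otherwise.

Let $\eta=n^{-\delta/4}$, and note that $\delta\le1/4$. Call $e$ a \emph{bulk} key if $|e|_\infty\le b\log(1/\eta)$, and an \emph{edge} key otherwise. We have $g\asymp\min(G,1-G)/b$ and $|g'/g|\le1/b$. A point compatible with an edge key is therefore within $C\eta$ of the boundary of the square. A point compatible with a bulk key is at distance at least $\eta/C$ from it, and satisfies
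\begin{equation}\label{eq:bulk}
\eta/(Cb)\le g_j\le1/b,\qquad ng_1g_2\ge n^{3\delta/2}/C,\qquad g_j\gg\log^2m/m.
\end{equation}

We now introduce two parameters, $1/n\le s\le t_n:=m^2/n'$ and $h\ge0$. Let $\cP$ be a Poisson process with intensity $\rho(e)H(de)$, where $\rho(e)=\rho:=m^2/s$ on the bulk and $\rho(e)=n'$ on the edge. Put
\[
\Lambda(\omega)=\sum_{\varphi}\prod_{i=1}^m\frac{\lambda_{z_i}(\varphi_i)}{\rho(\varphi_i)},
\]
where $\varphi$ ranges over $m$-tuples of distinct points of $\cP$. Let $\tau$ be the triangular density on $[-m^{-1/2},m^{-1/2}]$, and define positive definite kernels
\[
\ell_j(\omega,\omega')=\int_0^1\tau(B_j(u)-B_j'(u))\,du,\qquad\ell=\ell_1+\ell_2.
\]
Let $X$ be an independent centered Gaussian field with covariance $\ell$. For $1<q<2$, set
\[
d\mu_h=e^{\sqrt hX(\omega)-h\ell(\omega,\omega)/2}d\mu,\qquad Z=\int\Lambda\,d\mu_h,\qquad\Phi(s,h)=\frac{\log EZ^q}{q(q-1)}.
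\]
Here $\pi$, $\cP$ and $X$ are independent, and $EZ=1$.

At $s=t_n$, the Mecke formula \cite{lp} shows that $\Lambda(\omega)$ is the likelihood ratio of the keys given the candidate rows. The density of $\omega$ given $\pi$, relative to the unconditioned reference law, is $\kappa/\bar\kappa$. For any event $\mathcal A$ and $C_0>0$, H\"older's inequality thus gives
\[
P_1(\mathcal A)\le P(\kappa/\bar\kappa>C_0)+o(1)+C_0e^{(q-1)\Phi(t_n,0)}P_0(\mathcal A)^{1-1/q}.
\]
By Lemma~\ref{lem:perm}(iii), it remains to prove $\Phi(t_n,0)=O(1)$ for some $q\in(1,2)$.

\medskip\noindent\textbf{Part 3: Two Configurations.}
Let $K(z,z')$ and $K_E(z,z')$ be the integrals of $\lambda_z\lambda_{z'}\,dH$ over the bulk and the edge, respectively. Let $K^+(z,z')$ be the supremum of $K$ over the square cells of its two arguments. For configurations $\omega,\omega'$, define
\begin{gather*}
Q=\frac1{m^2}\sum_{i,j}K^+(z_i,z_j'),\qquad
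\bar Q=\frac1{m^3}\sum_{i,l}c\Big(\frac im,\frac lm\Big)K^+\big((x_i,y_l),(x_i',y_l')\big),\\
W=\sum_{\mathsf M}\prod_{(i,j)\in\mathsf M}\frac{K_E(z_i,z_j')}{n'}.
\end{gather*}
Here $\mathsf M$ runs over partial matchings between two copies of $\{1,\dots,m\}$. Classifying two tuples $\varphi,\varphi'$ by their shared keys, the Mecke formula gives
\begin{equation}\label{eq:second}
E_\cP\Lambda(\omega)\Lambda(\omega')=\sum_{\mathsf M}\prod_{(i,j)\in\mathsf M}\Big(\frac{K(z_i,z_j')}\rho+\frac{K_E(z_i,z_j')}{n'}\Big)\le e^{sQ}W.
\end{equation}
Let $\bar W\ge1$ be the conditional expectation of $W$ given $\pi$ and the cell counts of both configurations. The quantities $Q,\bar Q,\ell$ depend only on $\pi$, the counts and the bridges. Hence $W$ may be replaced by $\bar W$ in integrals against functions of them.

\begin{lemma}\label{lem:two}
Fix $\eps>0$ and an integer $M\ge1$. In (i) and (ii), let $\omega,\omega'\sim\mu$ and $\pi$ be independent.
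\begin{enumerate}
\item[(i)] $E\bar W^M=O(1)$.
\item[(ii)] $E\exp\big(M(Q-(1+\eps)\bar Q)\big)=O(1)$.
\item[(iii)] For two independent draws from any law on $\Omega$, $\av{\bar Q}\le(1+o(1))\av{\ell_1\ell_2}$, uniformly in the law.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof of (i).} Given the counts, any $k$ specified order statistics have joint density at most $(3m)^k$. Thus $\bar W\le\sum_{\mathsf M}\prod a_{ij}$, where
\[
a_{ij}=C(\log m)^8\tilde K(z_i,z_j')/n
\]
and $\tilde K$ is the average of $K_E$ over pairs of square cells. Since $\int\lambda_z(e)c(z)\,dz=1$, we have $\int\tilde K(z,z')\,dz'\le C$, and so $a_{ij}\le C\log^4m$. Also, $a_{ij}=0$ unless $i\sim j$ and $w_j$ is within $C\eta$ of the boundary. The row and column sums of $(a_{ij})$ are at most $C\log^7m$.

Expand the $M$th power as a sum over $M$ matchings. Choose a maximal matching $\mathsf M_0$ in their union, and for each of its edges choose one of the $M$ matchings containing it. Every remaining edge meets a vertex of $\mathsf M_0$, and each matching has at most one edge at that vertex. Summing over the remaining edges gives
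\[
\bar W^M\le\sum_{\mathsf M_0}\prod_{(i,j)\in\mathsf M_0}M(1+C\log^7m)^{2M}a_{ij}.
\]
Let $\mathsf d(I)$ be the maximum of the joint density of the uniform order statistics indexed by $I$. For a given set $I$ of $k$ right endpoints, there are at most $(\log m)^{3k}$ relevant matchings. Integrating over the unconditioned law of $\omega'$ gives
\begin{equation}\label{eq:edge}
E\bar W^M\le1+C\sum_{k\ge1}\Big(\frac{(\log m)^C}n\Big)^kE\sum_I\mathsf d(I)\,\mathsf d(\pi I).
\end{equation}
The inner sum is over $k$-sets such that $I$ or $\pi I$ has at least $k/4$ elements within $C\eta m$ of the same end of $\{1,\dots,m\}$.

Let $\gamma_0,\dots,\gamma_k$ be the gaps of $I\cup\{0,m+1\}$. The joint density is $(m)_k$ times a multinomial probability, so Stirling's formula gives $\mathsf d(I)\le3m^{k+1/2}\prod_j\gamma_j^{-1/2}$. Comparison with a Dirichlet integral gives
\[
\sum_{\gamma_1+\dots+\gamma_l\le a}\ \prod_{j=1}^l\gamma_j^{-1/2}\le(Ca/l)^{l/2}.
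\]
Use the largest gap to absorb $m^{1/2}$, and sum over the others. This yields
\[
\sum_{|I|=k}\mathsf d(I)\le(Cm^{3/2}k^{-1/2})^k.
\]
If the first or last $\lceil k/4\rceil$ gaps sum to at most $C\eta m$, sum these separately and absorb $m^{1/2}$ with the largest remaining gap. The bound gains a factor $\eta^{k/8}$. Finally, $P(\pi I=I')\le(Ck/m)^k$ by Lemma~\ref{lem:perm}(i). The $k$th term in \eqref{eq:edge} is therefore at most $((\log m)^C\eta^{1/8})^k$, which proves (i).

\medskip\noindent\emph{Proof of (ii).} Fix $\omega,\omega'$. At the cost of a factor $2$, remove the conditioning on good $\pi$. If $K^+((x,y),z')\ne0$, then \eqref{eq:bulk} holds and each $g_j$ has comparable values at the two points. In that case $K^+\le C/(g_1g_2)$, $|x-x'|\le Cg_1$, and $y$ lies in an interval of length $Cg_2$ determined by $x$ and $z'$. An interval of length $Cg_j$ contains $O(mg_j)$ order statistics.

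Split the indices into a bounded number of groups, each of size at most $\eps_0m/2$, where $\eps_0$ corresponds to $\eps/2$ in Lemma~\ref{lem:perm}(ii). We use the following inequality, conditionally, for any fixed $M'$: if $0\le\xi\le o(1)$, then $Ee^{M'\xi}\le\exp((1+o(1))M'E\xi)$.

Reveal $\pi(i)$ successively within one group. Each diagonal term $m^{-2}K^+(z_i,z_i')$ is $o(1)$ by \eqref{eq:bulk}. Its conditional mean is at most $1+\eps/2$ times the part of $\bar Q$ indexed by $i$. The diagonal contribution of this group to $Q-(1+\eps)\bar Q$ thus has exponential moment of order $M'$ at most one.

Next reveal $\pi(i)$ successively within the union of two groups. The new off-diagonal terms at each step are
\[
m^{-2}\sum_{j\text{ revealed earlier}}\big(K^+(z_i,z_j')+K^+(z_j,z_i')\big).
\]
In either sum, only $O(mg_1)$ indices $j$ can contribute. Each contributes $O(1/(m^2g_1g_2))$, with conditional probability $O(g_2)$. The increment is therefore $O(b/(\eta m))=o(1)$, and its conditional mean is $O(1/m)$. The total has bounded exponential moments of every fixed order. H\"older's inequality over the groups and their pairs proves (ii).

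\medskip\noindent\emph{Proof of (iii).} Fix $w=(i/m,l/m)$. Its term in $\bar Q$ vanishes unless the ball of radius $2r$ around $w$ contains a point compatible with a bulk key. In that case let $J=D\sigma(w)$. Then
\[
\det J=\frac{c(w)}{g_1(w)g_2(w)},\qquad\|J\|\le\frac{Cb}\eta,\qquad D\sigma=(I+O(r/\eta))J\ \text{ on the ball}.
\]
For $z,z'$ in the ball,
\[
K(z,z')\le(1+o(1))\prod_{j=1}^2\frac{(1-|\sigma_j(z)-\sigma_j(z')|)_+}{g_j(w)}.
\]
Let $\chi_w(\Delta)$ be the probability density proportional to $\prod_j(1+\theta_n-|(J\Delta)_j|)_+$. For a suitable $\theta_n\to0$, the last two displays imply
\[
c(w)K(z,z')\le(1+o(1))\chi_w(\Delta)\quad\text{whenever }|\Delta-(z-z')|\le C\log^2m/m.
\]
For $(u,v)$ within $1/m$ of $w$, put $\beta=B(u,v)-B'(u,v)$. Integrate the preceding bound against the probability density $m\tau^{\otimes2}(\beta-\sqrt m\Delta)$. By the definition of $\Omega$,
\[
c(w)K^+\big((x_i,y_l),(x_i',y_l')\big)\le(1+o(1))\,m\int\chi_w(\Delta)\tau^{\otimes2}(\beta-\sqrt m\Delta)\,d\Delta.
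\]
The function $a\mapsto\av{\tau^{\otimes2}(\beta-a)}$ is positive definite, so it is largest at zero. The average of the right side is thus at most $(1+o(1))m\av{\tau^{\otimes2}(\beta)}$. Average $(u,v)$ over $w-[0,1/m]^2$ and sum over $w$. \hfill$\square$

\medskip\noindent\textbf{Part 4: The Initial Condition.}
Let $Z_h$ be the total mass of $\mu_h$. Without conditioning on $\Omega$, it is a product of two independent bridge partition functions in spatially smoothed white noise. The smoothing is convolution with a box density, which is an $L^2$ contraction. White noise can therefore be written as the smoothed noise plus an independent remainder. It follows that each factor is a conditional expectation of a copy of $\bar\cZ(h^2)$. Jensen's inequality and \eqref{eq:DT} give, for $1<p\le2$ and any $\eps_1>0$,
\begin{equation}\label{eq:side}
\log EZ_h^p\le\Big(\frac{p^3-p}{12}+\eps_1\Big)h^2+C\qquad(h\ge0).
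\end{equation}

At $s=1/n$ we have $sQ\le1$ by \eqref{eq:bulk}. Write $\av\cdot_h$ for averages under $\mu_h/Z_h$. By \eqref{eq:second}, $E_\cP Z^q\le(E_\cP Z^2)^{q/2}\le eZ_h^q\av{\bar W}_h$. For large $M$, put $p=(qM-2)/(M-1)\in(1,q)$. H\"older's inequality gives
\[
EZ^q\le e\,(EZ_h^p)^{1-1/M}\big(E[Z_h^2\av{\bar W^M}_h]\big)^{1/M}\le e\,EZ_h^q\,\big(E[e^{h\ell}\bar W^M]\big)^{1/M}.
\]
In the last expectation, $\omega,\omega'\sim\mu$. Apply Cauchy--Schwarz, Lemma~\ref{lem:two}(i), the identity $Ee^{2h\ell}=EZ_{2h}^2$, and \eqref{eq:side}. For any $\eps>0$, taking $M$ large yields
\begin{equation}\label{eq:init}
\Phi(1/n,h)\le\Big(\frac{q+1}{12}+\eps\Big)h^2+C\qquad(h\ge0).
\end{equation}

\medskip\noindent\textbf{Part 5: A Differential Inequality.}
Use $\av\cdot$ and $\nu$ as in Lemma~\ref{lem:gauss}, with $d\mu_0=\Lambda\,d\mu$. Let $D_e\ge0$ be the increase in $Z$ when a key $e$ is added to $\cP$. Differentiate both the Poisson law and the factors $1/\rho$, and apply the Mecke formula. This gives
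\begin{align}
-\partial_\rho EZ^q&=\int_{\rm bulk}E\big[qD_e(Z+D_e)^{q-1}-(Z+D_e)^q+Z^q\big]H(de)\notag\\
&=q(q-1)\int_{\rm bulk}E\int_0^1uD_e^2(Z+uD_e)^{q-2}\,du\,H(de).\label{eq:deriv}
\end{align}

Call $\cP$ \emph{regular} if $\sum_{e\in\cP}\lambda_z(e)/\rho(e)\ge1-\eps$ for every $z$ compatible with a bulk key. Cover the relevant keys by a grid of polynomially many squares of side $\eps/10$. The squares inside the support of $\lambda_z$ carry at least a fraction $1-\eps/2$ of its $H$-mass. By \eqref{eq:bulk} and a Poisson lower-tail bound in each square, $P(\cP\text{ is irregular})\le e^{-n^\delta}$.

The inner integral in \eqref{eq:deriv} is at most $D_e(Z+D_e)^{q-1}$. This bound is increasing in $\cP$, whereas irregularity is a decreasing event. The Mecke formula also gives
\[
\rho\int_{\rm bulk}E[D_e(Z+D_e)^{q-1}]\,dH\le mEZ^q.
\]
By the Harris inequality for Poisson processes \cite{lp}, the irregular event contributes at most $q(q-1)e^{-n^\delta}mEZ^q/\rho$ to \eqref{eq:deriv}.

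Suppose that $\cP$ is regular and $z_i$ is compatible with a bulk key. Let $\Lambda^{(i)}$ be the analogue of $\Lambda$ without row $i$. In any nonzero term of $\Lambda^{(i)}$, at most $\log^3m$ of the used keys are compatible with $z_i$. Each has $\lambda_{z_i}(e)/\rho(e)=O(n^{-3\delta/2})$. Hence $\Lambda\ge(1-2\eps)\Lambda^{(i)}$, and for bulk $e$,
\[
D_e=\frac1\rho\int\sum_i\lambda_{z_i}(e)\Lambda^{(i)}d\mu_h\le\frac Z{(1-2\eps)\rho}\Big\langle\sum_i\lambda_{z_i}(e)\Big\rangle.
\]
In particular, $D_e=0$ if $Z=0$. Otherwise, bound the inner integral in \eqref{eq:deriv} by $\frac12D_e^2Z^{q-2}$. Since $\partial_s=-(\rho^2/m^2)\partial_\rho$ and $\rho\le m^2n$, we obtain
\begin{equation}\label{eq:ds}
\Phi_s\le\frac{\nu(Q)}{2(1-2\eps)^2}+1.
\end{equation}

We next transfer Lemma~\ref{lem:two} to $\nu$. We have $EZ^q\ge1$, and $\nu(\log Z)\ge0$ because $Z^q\log Z\ge Z-1$. For bounded $\Psi(\pi,\omega,\omega')$, Jensen's inequality therefore gives
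\[
\nu(\Psi)\le\nu\big(\Psi+(2-q)\log Z\big)\le\log E[Z^2\av{e^\Psi}].
\]
Take $\Psi=M(Q-(1+\eps)\bar Q)-sQ-h\ell$. By \eqref{eq:second}, the right side is at most $\log E[\bar We^{M(Q-(1+\eps)\bar Q)}]$. This is $O(1)$ by Cauchy--Schwarz and Lemma~\ref{lem:two}(i)--(ii). For $M$ large, Lemma~\ref{lem:two}(iii) now gives
\[
\nu(Q)\le(1+2\eps)\nu(\ell_1\ell_2)+\eps h\,\nu(\ell)+C.
\]
By Lemma~\ref{lem:gauss}, $\nu(\ell)=2\Phi_h$ and
\[
\nu(\ell_1\ell_2)\le\tfrac14\nu(\ell^2)\le\Phi_h^2+\frac{\Phi_{hh}}{q-1}.
\]
Substituting in \eqref{eq:ds}, we find, for some $\eps'=O(\eps)$,
\begin{equation}\label{eq:pde}
\Phi_s\le\frac{1+\eps'}2\Phi_h^2+\eps'h\Phi_h+C_1\Phi_{hh}+C_1.
\end{equation}
The constant $C_1$ does not depend on $n$, $s$ or $h$.

\medskip\noindent\textbf{Part 6: The Maximum Principle.}
Fix $t'\in(t,3)$, and let $a$ solve
\[
a'=2(1+\eps')a^2+2\eps'a,\qquad a(0)=\frac{q+1}{12}+\eps.
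\]
As $q\downarrow1$ and $\eps\downarrow0$, the solution approaches $1/(6-2s)$. We can thus fix $q$ and $\eps$ so that $a$ is finite on $[0,t']$. Let $a_0'=2C_1a+C_1+1$, with $a_0(0)$ equal to the constant in \eqref{eq:init}.

Consider $\Phi(s,h)-a(s)h^2-a_0(s)$ on $[1/n,t_n]\times[0,\infty)$. For fixed $n$, the kernel $\ell$ is bounded, so $\Phi$ grows at most linearly in $h$ and the maximum is attained. Suppose that it is positive. By \eqref{eq:init}, it occurs at some $s>1/n$. There,
\[
\Phi_h=2ah,\qquad\Phi_{hh}\le2a,\qquad\Phi_s\ge a'h^2+a_0'.
\]
These relations also hold if $h=0$, since maximality and $\Phi_h\ge0$ then force $\Phi_h=0$. They contradict \eqref{eq:pde}. Hence $\Phi(t_n,0)\le a_0(t')$, as required. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:any}}

Under either hypothesis, $\pi$ is independent of the other stored information given the released table. It suffices to bound the second moment of the likelihood ratio $\mathcal L$ based on that table and $\pi$.

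For an injection $\varphi:\{1,\dots,m\}\to\{1,\dots,n\}$, let $P_\varphi$ be the probability that $(U_i)_{i\le m}$ and $(U_{\varphi(i)})_{i\le m}$ have the same relative order, where the $U_i$ are i.i.d.\ uniform. Two subsets have the same pattern exactly when a bijection between them preserves both column orders. Independence of the columns gives
\begin{equation}\label{eq:L2}
E_0\mathcal L^2=\frac1{(n)_m}\sum_\varphi(m!P_\varphi)^2.
\end{equation}
If $\varphi$ has a nontrivial cycle, then $P_\varphi=0$. Otherwise its graph consists of $k$ fixed points and $r$ directed paths, with $v_1,\dots,v_r\ge2$ vertices and $\sum v_i=m+r-k$. Assume first that $r\ge1$. We count the orderings of these $m+r$ vertices under which $\varphi$ is increasing.

Draw each edge as an arc on the line. The map is increasing exactly when arcs of the same direction are not nested, arcs of opposite directions are disjoint, and no arc covers a fixed point. Thus an ordering is a sequence of fixed points and clusters of arcs, with two possible directions for each cluster.

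Read a cluster from left to right. Each vertex either begins a new path or ends the oldest open arc. The number of unread vertices on paths already begun performs an excursion, with steps $v_i-1$ and $-1$. This encoding is bijective. Mark path $i$ by a variable $u_i$, and let $\mathcal E$ be the generating function of excursions. Then $1+w=1/(1-\mathcal E)$ counts sequences of excursions, and decomposition at the first step gives $w=\sum_iu_i(1+w)^{v_i}$. As $1/(1-2\mathcal E)=(1+w)/(1-w)$, Lagrange inversion gives
\begin{align*}
(m+r)!\,P_\varphi&=k!\,[u_1\cdots u_r]\Big(\frac{1+w}{1-w}\Big)^{k+1}\\
&=2(k+1)!\,(r-1)!\,[w^{r-1}]\frac{(1+w)^{m+r}}{(1-w)^{k+2}}.
\end{align*}
Extracting the coefficient and using the beta integral,
\[
P_\varphi=2\sum_j\binom{r-1}j\frac{(k+1+j)!}{(m+1+j)!}=\frac2{(m-k-1)!}\int_0^1x^{k+1}(1-x)^{m-k-1}(1+x)^{r-1}dx.
\]
Since $r\le m-k$, it follows that
\[
m!P_\varphi\le\frac{m!\,\Gamma(k/2+1)}{\Gamma(m+1-k/2)}\le\Gamma(k/2+1)(m+1)^{k/2}.
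\]
This also holds for $k=m$. The fraction of injections with $k$ fixed points is at most $\binom mk/(n)_k\le(m/n)^k/k!$. By \eqref{eq:L2},
\[
E_0\mathcal L^2\le\sum_{k\ge0}\frac{\Gamma(k/2+1)^2}{k!}\Big(\frac{m(m+1)}n\Big)^k\le C\sum_{k\ge0}\sqrt{k+1}\Big(\frac{m(m+1)}{2n}\Big)^k.
\]
This is bounded for $t<2$, and Cauchy--Schwarz gives contiguity. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor}}

Take $c\equiv1$ and $b=n^{1/3}$. Let $\Sigma$ be the rank pattern of the released table, and let $p_\Sigma$ be the law of the pattern of a uniform $m$-subset. For a detector holding the table, the total variation distance between the hypotheses is the expected distance of $p_\Sigma$ from the uniform law. For $t>3$, this tends to one by Theorem~\ref{thm:upper}, which proves the first claim. For $t<2$, we have $E[m!\sum_\pi p_\Sigma(\pi)^2]=E_0\mathcal L^2=O(1)$. The second claim follows from $p_\Sigma(\mathcal A)^2\le|\mathcal A|\sum_\pi p_\Sigma(\pi)^2$. \hfill$\square$

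\end{document}
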